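# WHICH TRIMMING SIZES CAN A PENALTY REACH? A LIMIT THEOREM FOR TRIMMED k-MEANS

Claude

*Autonomous unpublished manuscript*

Trimmed $k$-means can be computed by charging a price $\gamma$ for each trimmed observation and tuning $\gamma$ until the prescribed number is trimmed. We show that the probability that such a $\gamma$ exists has a limit strictly between 0 and 1, and we find the limit law of the run of skipped sizes. This holds for squared distances, every $k$ and every dimension, for regular densities whose penalized population problem has a unique nondegenerate solution at the prescribed level.

Explicit bounds are given in all dimensions. On the real line the limit is obtained exactly from a Poisson branching process. For $k=1$, normal data and 50% trimming it is about 0.63.

*AMS subject classifications.* Primary 62H30, 60F05; secondary 62G35, 60G55, 60J80.

*Key words and phrases.* Trimmed $k$-means, Lagrangian relaxation, convex minorant, Poisson process, branching process.

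## 1. Introduction.

The trimmed $k$-means of Cuesta-Albertos, Gordaliza and Matrán (1997) discard a prescribed part of a sample and cluster the rest. Give each of $X_1,\dots,X_n\in\mathbb R^p$ a label in $\{0,1,\dots,k\}$, where 0 means trimmed. The *size* $|\ell|$ of a labeling $\ell$ is the number of untrimmed observations, and $W(\ell)$ is their within-cluster sum of squares. The problem is to attain

$$W_n(h)=\min_{|\ell|=h}W(\ell),\qquad h\approx n(1-\alpha).$$

García-Escudero, Gordaliza and Matrán [G-G-M (1999)] proved a central limit theorem for the solution. To compute it, they let the trimmed group change size and penalize that size through a parameter $\gamma$, which is adjusted until the size is right. With a linear penalty, as in the Lagrangian of their Remark 3.1, the *energy* to be minimized is

$$W(\ell)+\gamma\,(n-|\ell|).\tag{1}$$

We ask whether this adjustment can succeed, granting that (1) is minimized exactly. Call $h$ *reachable* if, for some $\gamma\ge0$, a labeling of size $h$ minimizes (1). Equivalently, $(h,W_n(h))$ lies on the convex minorant of $W_n$.

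When the population problem reaches the level $\alpha$, one might expect the sample problem to reach $h$ with probability tending to one. Under conditions (C1)–(C3) below, this never happens: the probability tends to a number $R\in(0,1)$. The nearest reachable sizes stay at distance $O_P(1)$ from $h$, and we find their joint limit law.

Penalized trimming is widely used. It underlies the algorithms of Charikar, Khuller, Mount and Narasimhan (2001) and Grunau and Rozhoň (2020) for clustering with outliers, and the hard-thresholding approach to outliers of She and Owen (2011). For fixed data, penalized and constrained problems of this kind are known to be only partly equivalent; see Nikolova (2016) for sparse least squares. We know of no result on how often the equivalence fails in random samples.

The closest probabilistic work concerns sticky particles. Martin and Piasecki (1996), Giraud (2001) and Vysotsky (2008) studied the convex minorant of an integrated exponential random walk. This is the special case of our limit problem in which $k=p=1$ and the density vanishes at one end of the optimal interval. The Borel law, which appears in Section 5, also describes avalanches in the mean-field model of Sethna et al. (1993).

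The key step is to view the sample from its own solution. Nearby reachable sizes differ by transfers of a few observations lying within $O(1/n)$ of the cluster boundaries, and these observations form a Poisson process in the limit. Since the boundaries are themselves fitted, we pass to the limit through a counting formula of Kac–Rice type [see Azaïs and Wschebor (2009)].

Section 2 gives the conditions. Section 3 studies the Poisson problem and its sample version, and Section 4 proves the limit theorem. Section 5 solves the case $p=1$ for every $k$ and treats spherical distributions.

## 2. Notation and preliminaries.

The vectors $X,X_1,X_2,\dots$ are i.i.d. with density $f$ on $\mathbb R^p$. We fix $k\ge1$, $\alpha\in(0,1)$ and integers $h_n=n(1-\alpha)+o(\sqrt n)$. The letter $C$ denotes constants that may change from line to line.

DEFINITION 1. $h_n^-$ is the largest reachable size not exceeding $h_n$, and $h_n^+$ is the smallest reachable size exceeding $h_n$.

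For $\theta=(M,\gamma)$ with $M=(m_1,\dots,m_k)$, define the costs
$$c_0(x,\theta)=\gamma,\qquad c_j(x,\theta)=\|x-m_j\|^2,\quad j=1,\dots,k.$$
Let $\ell_\theta(x)$ and $\ell^*_\theta(x)$ be the labels of the smallest and second smallest costs, and let $\delta_\theta(x)$ be the difference between these two costs. Put
$$F(\theta)=E\min_jc_j(X,\theta),\qquad 
\lambda(\theta)=E\Big(\big((X-m_j)1\{\ell_\theta(X)=j\}\big)_{j=1}^k,\ 1\{\ell_\theta(X)\ne0\}\Big),$$
and let $F_n,\lambda_n$ be the corresponding sample averages. The minimum of (1) equals $n\min_MF_n(M,\gamma)$.

We fix $\theta_0=(M_0,\gamma_0)$ with $\gamma_0>0$, and assume:

**(C1)** Up to relabeling, $M_0$ is the only minimizer of $F(\cdot,\gamma_0)$, and $P(\ell_{\theta_0}(X)=0)=\alpha$.

Thus the population problem reaches the level $\alpha$. The set $M_0$ is the population trimmed $k$-mean, its radius is $r_0=\sqrt{\gamma_0}$, and $\lambda(\theta_0)=(0,1-\alpha)$. The centers are distinct and the masses $w_j=P(\ell_{\theta_0}(X)=j)$ are positive, since an unused center could be moved without increasing $F$. Let $D$ be the block diagonal matrix with blocks $w_j\mathrm{Id}_p$, $1\le j\le k$. For $j\neq l$, let $\Gamma_{jl}$ be the bounded set on which $c_j=c_l=\min_ic_i$ at $\theta_0$.

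**(C2)** The density $f$ is bounded, and continuous on a neighborhood of $\bigcup\Gamma_{jl}$. If $p=1$, no two centers are at distance exactly $2r_0$.

A *move* is a triple $\xi=(x,j,l)$ with $x\in\Gamma_{jl}$. It transfers an observation at $x$ from group $j$ to group $l$.

- Its *charge* $q(\xi)=1\{j=0\}-1\{l=0\}$ is the change in size.
- Its vector $v(\xi)\in\mathbb R^{kp}$ has $l$th block $(x-m_l)/\sqrt{w_l}$ and $j$th block $-(x-m_j)/\sqrt{w_j}$, with the centers taken from $M_0$. The other blocks vanish, and there is no block for label 0.

Let $\mu$ be the finite measure on moves that, for each $(j,l)$, has density $f(x)/\|\n\!abla_x(c_l-c_j)\|$ with respect to surface measure on $\Gamma_{jl}$ (counting measure if $p=1$). The denominator is the norm of the gradient in $x$, namely $2r_0$ if $j$ or $l$ is 0, and $2\|m_l-m_j\|$ otherwise. Reversing a move preserves $\mu$ and changes the signs of $q$ and $v$. Let $\mu_+$ be the restriction of $\mu$ to $\{q=1\}$, let $\nu$ be its mass, and put
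$$J=\int vv^\top d\mu,\qquad b=\int q\,v\,d\mu .$$

**(C3)** $\nu>0$, and $\mathrm{Id}-J$ is positive definite.

Finally, set
$$\kappa=\nu+\tfrac12\,b^\top(\mathrm{Id}-J)^{-1}b,\qquad 
\chi(\xi)=\exp\Big(-2\int\langle v(\xi),v\rangle_+\,d\mu\Big).$$

The next lemma is a version of the boundary calculations in Pollard (1982) and G-G-M (1999).

LEMMA 2.1. *Assume (C1) and (C2), and let $\theta\to\theta_0$.*

(i) *Let $\varepsilon\to0$ and fix $K$. On $\{\delta_\theta\le K\varepsilon\}$, the law of $(\delta_\theta(X)/\varepsilon,(X,\ell_\theta(X),\ell_\theta^*(X)))$, divided by $\varepsilon$, converges weakly to $dt\otimes\mu$ restricted to $0\le t\le K$. The probability that three costs lie within $K\varepsilon$ of the minimum is $o(\varepsilon)$. Also, $P(\delta_\theta(X)\le\varepsilon)\le C\varepsilon$ uniformly near $\theta_0$.*

(ii) *If $\theta'=\theta+(D^{-1/2}u,s)$ and $(u,s)\to0$, then*
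$$E\big[c_{\ell_\theta(X)}(X,\theta')-\min_jc_j(X,\theta')\big]=u^\top Ju+s\,b^\top u+\tfrac12\nu s^2+o(\|u\|^2+s^2),\tag{2}$$
$$\lambda(\theta')-\lambda(\theta)=\Big(D^{1/2}\{(J-\mathrm{Id})u+\tfrac12sb\},\ b^\top u+\nu s\Big)+o(\|u\|+|s|).\tag{3}$$

PROOF. Points with small $\delta_\theta$ lie in a fixed bounded set. The level sets of $c_l-c_j$ near level zero are hyperplanes or spheres that vary smoothly with $\theta$, and the gradient is bounded away from zero on them. At $\theta_0$, the set where three costs tie has zero surface measure if $p\ge2$, and is empty if $p=1$. The coarea formula and dominated convergence give (i).

For (ii), take $\varepsilon=\|(u,s)\|$ and pass to subsequences along which $(u,s)/\varepsilon$ converges. Only points with $\delta_\theta\le C\varepsilon$ can change label. For these, the gain at $\theta'$ from using the second label is $2\langle u,v\rangle+sq-\delta_\theta+o(\varepsilon)$. By (i), the leading term of (2) is $\frac12\int(2\langle u,v\rangle+sq)_+^2d\mu$, and that of (3) is
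$$(-D^{1/2}u,0)+\int(2\langle u,v\rangle+sq)_+\,(D^{1/2}v,q)\,d\mu .$$
The symmetry of $\mu$ under reversal gives the stated forms. □

By (3), the Hessian of $F(\cdot,\gamma_0)$ at $M_0$ is $2D^{1/2}(\mathrm{Id}-J)D^{1/2}$. So (C3) asks for a nondegenerate minimum and for some density on the boundary of the optimal zone. If $\Lambda$ is the derivative of $\lambda$ at $\theta_0$ and $\Lambda_{11}$ is its upper left $kp\times kp$ block, then
$$|\det\Lambda_{11}|=\det D\,\det(\mathrm{Id}-J),\qquad|\det\Lambda|=\kappa\,|\det\Lambda_{11}|.\tag{4}$$

## 3. The boundary problem and its sample version.

Conditions (C1)–(C3) are assumed throughout this section.

### 3.1. *The Poisson problem.*

Let $\Pi$ be a Poisson process of points $(t,\xi)$, $t>0$, with intensity $dt\otimes\mu$. We call $t$ the *margin*. For a finite set $A$ of points, write $t(A)$, $v(A)$, $q(A)$ for the sums over $A$, and put
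$$e(A)=t(A)-\|v(A)\|^2,\qquad H(s)=\inf_{A\subset\Pi\text{ finite}}\{e(A)-s\,q(A)\}.$$
The line $e(A)-sq(A)$ will be the limit of $n$ times the change in energy when the moves in $A$ are made and $\gamma$ is raised by $s/n$. The term $\|v(A)\|^2$ is the saving from recomputing the means.

Let $\mathcal G$ be the class of configurations all of whose finite subsets satisfy $e\ge0$. Such configurations have nonnegative margins. Let $t^\pm$ be the smallest margin in $\Pi$ with charge $\pm1$, and put $T=t^++t^-$. The function $H$ is concave and nonpositive. Its zero set $I$ is empty or an interval $[s^-,s^+]\subset[-t^-,t^+]$.

LEMMA 3.1. *Almost surely, on each bounded interval $H$ is the minimum of finitely many of the lines $e(A)-sq(A)$. No two lines coincide, no three are concurrent, and no two cross at a prescribed value of $s$.*

PROOF. Minimizing in $u$ for each $A$ shows that $H(s)=\inf_uZ(u,s)$, where
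$$Z(u,s)=\|u\|^2-\sum_\Pi\big(2\langle u,v\rangle+sq-t\big)_+ .$$
Let $1-4\eta$ be the largest eigenvalue of $J$. Consider $|s|\le S$ and $L\le\|u\|\le2L$, with $L$ large. The sum has three properties:

- Its mean is $u^\top Ju+sb^\top u+\nu s^2/2\le(1-3\eta)\|u\|^2$.
- Its variance is at most $CL^3$.
- Its Lipschitz constant in $(u,s)$ is at most $C$ times the number of points with $t\le CL$. This is $O(L)$ outside an event of probability $O(1/L)$.

Apply Chebyshev's inequality on a net whose mesh is a small fixed multiple of $L$. The cardinality of the net is bounded in $L$, so the sum exceeds $(1-\eta)\|u\|^2$ somewhere in the shell with probability $O(1/L)$.

Now sum over $L=2^mK$, $m\ge0$. Outside an event of probability $O(1/K)$, we have $Z>0$ for all $\|u\|\ge K$ and $|s|\le S$. Since $H\le0$, only $\|u\|\le K$ matters, and there only points with $t\le CK$ contribute.

Each coincidence in the last assertion is a nontrivial linear equation in finitely many margins, and so has probability zero. □

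We use two invariance properties. First, let $a(\xi)\ge0$ be bounded, and let $\Pi-a$ result from subtracting $a(\xi)$ from each margin. Given that all its margins are positive, $\Pi-a$ has the law of $\Pi$. Hence
$$P(\Pi-a\in\mathcal G)=e^{-\int a\,d\mu}P(\Pi\in\mathcal G).\tag{5}$$
Second, write "$>0$" to mean that all margins are positive. The charges $1$ and $-1$ have the same mass $\nu$. Therefore, for real $s$ and measurable $\psi\ge0$,
$$E\big[\psi(\Pi-sq);\ \Pi-sq>0\big]=E\big[\psi(\Pi);\ \Pi+sq>0\big].\tag{6}$$
This shift leaves $T$ unchanged, and the set $\{s:\Pi+sq>0\}$ has length $T$.

For $j\ge1$, define
$$\beta_j=\frac1{\det(\mathrm{Id}-J)}\sum_{m\ge1}\frac1{m!}\int_{q(A)=j}\mu^{\otimes m}(d\xi)\int P(\Pi\cup A\in\mathcal G)\,dt_1\cdots dt_{m-1}.\tag{7}$$
Here $A=\{(t_i,\xi_i)\}_{i\le m}$, and $t_m$ is determined by $e(A)=0$. Let $g^j$ be the indicator that $H$ vanishes on an interval and has slope $-j$ just to the right of it.

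LEMMA 3.2.

(a) $E[g^j/T]=j\beta_j\det(\mathrm{Id}-J)$.

(b) $\sum_jE[g^j/T]\le\nu P(\Pi\in\mathcal G)$.

(c) *If $A\in\mathcal G$ is finite, then* $P(\Pi\cup A\in\mathcal G)\ge P(\Pi\in\mathcal G)\prod_{(t,\xi)\in A}\chi(\xi)$.

PROOF. (a) By Lemma 3.1, $g^j$ counts the sets $A\subset\Pi$ with $q(A)=j$ for which $\Pi-sq\in\mathcal G$ at $s=e(A)/j$. The multivariate Mecke formula [Last and Penrose (2018), Theorem 4.4] turns the expected sum over $m$-point subsets into $1/m!$ times an integral over $m$ points added to $\Pi$.

Write the margins of the added points as $t_i+sq(\xi_i)$, where now $A=\{(t_i,\xi_i)\}$ satisfies $e(A)=0$. Lebesgue measure becomes $j\,ds\,dt_1\cdots dt_{m-1}$. By (6), the integrand becomes
$$E\,\frac{1\{\Pi\cup A\in\mathcal G,\ (\Pi\cup A)+sq>0\}}{T(\Pi\cup A)} .$$
Integration in $s$ cancels the denominator, which proves (a).

(b) Integrating (6) in $s$ in the same way gives
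$$E[\min(|I|,\varepsilon)/T]=P(\Pi\in\mathcal G,\ s^+<\varepsilon).$$
If $\Pi-\varepsilon1\{q=1\}\in\mathcal G$, then $\Pi\in\mathcal G$ and $s^+\ge\varepsilon$. By (5), the right side is therefore at most $(1-e^{-\nu\varepsilon})P(\Pi\in\mathcal G)$. Divide by $\varepsilon$ and let $\varepsilon\downarrow0$.

(c) Take $a=2\sum_{(t,\xi)\in A}\langle v(\xi),v\rangle_+$. For $B\subset A$ and finite $B'\subset\Pi$,
$$e(B\cup B')=e(B)+e(B')-2\langle v(B),v(B')\rangle\ge e(B')-\sum_{B'}a .$$
So $\Pi-a\in\mathcal G$ implies $\Pi\cup A\in\mathcal G$, and (5) applies. □

### 3.2. *The sample problem.*

DEFINITION 2. A labeling is *self-consistent at* $\theta=(M,\gamma)$ if $M$ is its vector of cluster means and every observation carries the label of its strictly smallest cost. The interval of all such $\gamma$ is its *gap*.

Self-consistency gives $\lambda_n(\theta)=(0,|\ell|/n)$.

We first discard a null event. Among labelings whose clusters all have at least two points, almost surely:

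- different partitions have different values of $W$, and different energies at $\gamma_0$;
- no three labelings of different sizes have collinear points $(|\ell|,W(\ell))$.

Indeed, each exception is a nontrivial polynomial equation in the data. For the first claim, the cross terms of $W$ identify the partition. For the second, some observation is retained by the largest labeling and trimmed by the middle one. Its squared norm prevents the middle $W$ from being identically a convex combination of the other two.

Fix bounded sets $\mathcal C_0,\dots,\mathcal C_k$ of positive probability, called *cores*, such that on $\mathcal C_j$ we have $\ell_{\theta_0}=j$ and $\delta_{\theta_0}$ is bounded away from zero. Choose a small closed ball $\mathcal M$ about $M_0$, and then a small closed interval $\mathcal I$ about $\gamma_0$. On $\mathcal U=\mathcal M\times\mathcal I$ we require that the cores keep their labels, with $\delta_\theta$ bounded below, and that the relative errors in (2) and (3) are below a small fixed constant. We also require that $\mathcal M$ contains no two relabelings of the same $k$-set.

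LEMMA 3.3. *With probability tending to one, after relabeling:*

(i) *For every $\gamma\in\mathcal I$, each minimizer of (1) is self-consistent at a point $(M,\gamma)\in\mathcal U$.*

(ii) *The sizes reached at the left and right ends of $\mathcal I$ are, respectively, smaller and larger than $h_n$.*

(iii) *The labeling $\hat\ell$ that attains $W_n(h_n)$ has its means in $\mathcal M$ and a nonempty gap interior to $\mathcal I$.*

*Moreover, all solutions in $\mathcal U$ of $\lambda_n(\theta)=(0,h_n/n)$ are uniformly within $O_P(n^{-1/2})$ of $\theta_0$. The same holds for the points $(M,\gamma_0)\in\mathcal U$ at which the first $kp$ coordinates of $\lambda_n$ vanish.*

PROOF. The function classes involved are bounded and of Vapnik–Chervonenkis type. Hence $F_n-F$ is uniformly $O_P(n^{-1/2})$ on $\mathbb R^{kp}\times\mathcal I$. The same holds on $\mathcal U$ for $\lambda_n-\lambda$ and for the errors of the group frequencies [van der Vaart and Wellner (1996), Sections 2.5 and 2.6].

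Every minimizing sequence for $F(\cdot,\gamma_0)$ converges to $M_0$ up to relabeling. For if a center escaped to infinity, the limits of the other centers, completed arbitrarily, would also be minimizers, contrary to (C1). Since $F$ is Lipschitz in $\gamma$, the means in (i) lie in $\mathcal M$ when $\mathcal I$ is small. Transferring an observation to another group of no larger cost and recomputing the means strictly lowers the energy. This proves (i).

By (3) and (4), $\|\lambda(\theta)-\lambda(\theta_0)\|\ge\|\theta-\theta_0\|/C$ on $\mathcal U$. The same bound holds for the first $kp$ coordinates when $\gamma=\gamma_0$. This gives the two rate statements.

Eliminating $u$ from (3) shows that the sizes in (i) satisfy
$$\big|\,|\ell|/n-(1-\alpha)-\kappa(\gamma-\gamma_0)\big|\le\tfrac12\kappa|\gamma-\gamma_0|+O_P(n^{-1/2}),$$
which gives (ii).

Finally, changing $o_P(n)$ labels of $\ell_{\theta_0}$, each at bounded cost, produces a labeling of size $h_n$. The means of $\hat\ell$ therefore minimize $F(\cdot,\gamma_0)$ up to $o_P(1)$, and so converge to $M_0$. Its gap is nonempty by the transfer argument, applied also to exchanges of a retained and a trimmed observation. Since $\nu>0$, both ends of the gap converge to $\gamma_0$. □

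Optimal sizes are nondecreasing in $\gamma$. So by (ii), no penalty outside $\mathcal I$ reaches $h_n$.

Let $Y$ be the list of observations outside the cores. For $\theta\in\mathcal U$, let $N_j$ count all observations with $\ell_\theta=j$. For $\theta'=\theta+(D^{-1/2}u,s)/n\in\mathcal U$, put
$$G_i(u,s)=n\big[c_{\ell_\theta(X_i)}(X_i,\theta')-\min_jc_j(X_i,\theta')\big],$$
$$Z_n(u,s)=\sum_{j=1}^k\frac{N_j}{nw_j}\|u_j\|^2-\sum_{i=1}^nG_i(u,s),\qquad H_n(s)=\min_{u:\,\theta'\in\mathcal U}Z_n(u,s).$$
Core observations have $G_i=0$, so $H_n$ depends only on $\theta$, $Y$ and the $N_j$.

If $\ell$ is self-consistent at $\theta$, expanding the squares gives, with $\gamma'=\gamma+s/n$,
$$H_n(s)/n=n\min_{\mathcal M}F_n(\cdot,\gamma')-\{W(\ell)+\gamma'(n-|\ell|)\}.\tag{8}$$
On the event in Lemma 3.3, $H_n$ thus vanishes exactly where $\ell$ minimizes the energy. Its slopes are the numbers $|\ell|-h$, where $h$ runs over the sizes reached in the interior of $\mathcal I$.

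Let $t_n^\pm$ be the smallest positive value of $\pm n(\min_{j\ge1}c_j-\gamma)$ over $Y$, and put $T_n=t_n^++t_n^-$. Then $H_n<0$ outside $[-t_n^-,t_n^+]$. A gap has length at most $T_n/n$, with equality if it is interior to $\mathcal I$.

We need three kinds of indicators, where $H'$ denotes the right derivative:

- the indicators $g^j$ defined above;
- $g^0=1\{H(0)=0\}=1\{\Pi\in\mathcal G\}$;
- $g^{S,j}$, the indicator that $-j\le H'(S)<0\le H'(-S)\le j$ fails.

If $g$ is any of these, let $g_n$ be the same function of $H_n$. Let $\underline g_n$ and $\overline g_n$ be its smallest and largest values as the $N_j$ range over $|N_j-nw_j|\le2n^{3/4}$. These depend only on $\theta$ and $Y$. Put $\Xi_n=\sqrt n\,\{E[\lambda_n(\theta)\mid Y]-\lambda(\theta)\}$.

LEMMA 3.4. *For any deterministic sequence $\theta=\theta_n\to\theta_0$,*
$$(\underline g_n,\overline g_n,T_n,\Xi_n)\to_D(g,g,T,\Xi).$$
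*Here $\Xi$ is normal and independent of $\Pi$, and its law does not depend on the sequence. Also, $E\,T_n^{-3/2}\le C$ uniformly on $\mathcal U$.*

PROOF. By Lemma 2.1(i), the observations with $n\delta_\theta\le K$, recorded with margin $n\delta_\theta$, converge in law to $\Pi$ restricted to $t\le K$. With probability tending to one, none has a third cost within $K/n$ of the minimum. Their number is $O_P(1)$. Given them, the other observations are i.i.d. with a law within $O(1/n)$ of that of $X$ in total variation. Since $\Xi_n$ is a normalized sum of bounded i.i.d. vectors, Lindeberg's theorem gives its convergence and the asymptotic independence.

The sum $\sum_iG_i$ has the three properties used in Lemma 3.1. The bound on its mean follows from (2). For $\|u\|\le2L$ and $|s|\le S\le L$, the term $G_i$ vanishes unless $n\delta_\theta(X_i)\le CL$, an event of probability at most $CL/n$. On that event it is bounded by $CL$ and is $C$-Lipschitz. Hence, outside an event of limiting probability $O(1/K)$, we have $Z_n>0$ for $\|u\|\ge K$, $|s|\le S$ and all allowed $N_j$.

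In that case $H_n$ on $[-S,S]$ is a minimum over subsets $A$ of the observations with $n\delta_\theta\le CK$. Giving the members of $A$ their second labels and minimizing the resulting quadratic in $u$ yields a line $e_n(A)-sq(A)$. These finitely many intercepts converge jointly to the $e(A)$, uniformly over the allowed $N_j$.

The limit lines are in general position by Lemma 3.1. So the list of lines that form the minimum converges, as do the breakpoints. Let $K\to\infty$, and then $S\to\infty$, using the tightness of $t_n^\pm$. This gives the stated convergence.

The event $T_n\le x$ requires two different observations in strips of probability at most $Cx/n$. Thus $P(T_n\le x)\le Cx^2$, which gives the moment bound. □

## 4. The main result.

Lemma 3.4 concerns a deterministic $\theta$. To transfer it to the fitted value, we count self-consistent labelings.

Call the counts *typical* if, for $j=0,\dots,k$, the numbers of core and non-core observations with label $j$ are within $n^{3/4}$ of $nP(X\in\mathcal C_j)$ and $n\{w_j-P(X\in\mathcal C_j)\}$, respectively. For a ball $\mathcal Z\subset\mathbb R^{kp+1}$ centered at 0, put
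$$\mathcal K_n(g)=n\int\sum_M\frac{g_n}{T_n}\,d\gamma .$$
The sum is over those $M$ for which $\theta=(M,\gamma)$ lies in $\theta_0+n^{-1/2}\mathcal Z$ and $\ell_\theta$ is self-consistent at $\theta$, with size $h_n$ and typical counts.

LEMMA 4.1. *Under (C1)–(C3), for each indicator $g$ above,*
$$\lim_{\mathcal Z\uparrow\mathbb R^{kp+1}}\ \lim_{n\to\infty}E\,\mathcal K_n(g)=\frac{E[g/T]}{\kappa\det(\mathrm{Id}-J)}.\tag{9}$$
*Furthermore,*
$$P(\Pi\in\mathcal G)=\det(\mathrm{Id}-J).\tag{10}$$

PROOF. Condition on $Y$ and on the core counts, and fix a labeling of $Y$. The vector of cluster means is then an affine bijection of the $k$ sums of core observations, and the inverse map has Jacobian $\prod_{j\ge1}N_j^p$. Change variables from those sums to $M$, and add over labelings of $Y$. For almost every $\theta$, exactly one labeling of $Y$ agrees with $\ell_\theta$.

Let $\varrho_n(\theta,Y)$ be the conditional density of $n\lambda_n(\theta)$ at $(0,h_n)$ given $Y$, restricted to typical counts. The reference measure is Lebesgue measure times counting measure. For typical counts, $\prod N_j^p=n^{kp}\{\det D+o(1)\}$. So $E\mathcal K_n(g)$ is bounded above by
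$$n^{kp+1}\{\det D+o(1)\}\int_{\theta_0+n^{-1/2}\mathcal Z}E\big[\varrho_n(\theta,Y)\,\overline g_n/T_n\big]\,d\theta,\tag{11}$$
and below by the same expression with $\underline g_n$.

To evaluate $\varrho_n$ we use the local limit theorem: for i.i.d. vectors with a bounded density and finite nonsingular covariance, the density of the standardized sum converges uniformly to the normal density [Bhattacharya and Ranga Rao (1976), Section 19]. Given the core counts, the $k$ core sums are independent, and this theorem applies to each. Given $Y$, the core counts are multinomial, and the size constraint fixes the count of $\mathcal C_0$. Any single value of that count has probability $O(n^{-1/2})$. Therefore
$$\varrho_n\le Cn^{-(kp+1)/2}.$$

By the de Moivre–Laplace theorem, the sum over the $k-1$ remaining free counts is a Riemann sum for a Gaussian integral. For $\theta=\theta_0+z/\sqrt n$ this gives
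$$n^{(kp+1)/2}\varrho_n=\phi_\Sigma\big(\sqrt n\{E[\lambda_n(\theta)\mid Y]-(0,h_n/n)\}\big)+o_P(1)=\phi_\Sigma(\Lambda z+\Xi_n)+o_P(1).$$
Here $\phi_\Sigma$ is the centered normal density whose covariance $\Sigma$ is the limiting conditional covariance of $\sqrt n\lambda_n(\theta_0)$ given $Y$. This matrix is nonsingular. Indeed, a linear combination of the coordinates of a summand vanishes on $\mathcal C_0$ and is affine on each other core, so it is almost surely constant on the cores only if it is trivial.

Lemma 3.4 supplies convergence and uniform integrability. By dominated convergence, both versions of (11) tend to
$$\det D\ E[g/T]\int_{\mathcal Z}E\phi_\Sigma(\Lambda z+\Xi)\,dz .$$
As $\mathcal Z$ grows, the integral tends to $1/|\det\Lambda|$, and (4) gives (9).

Now repeat the calculation with $\gamma=\gamma_0$ fixed, no constraint on size, and $g_n^0$ in place of $g_n/T_n$. The limit is $\det D\,P(\Pi\in\mathcal G)/|\det\Lambda_{11}|$. By (8), the labelings counted all have the same energy at $\gamma_0$, so there is at most one. By Lemma 3.3, there is exactly one with probability tending to one as $n\to\infty$ and then $\mathcal Z$ grows. The limit therefore equals 1, which is (10). □

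THEOREM 4.1. *Assume (C1)–(C3), and let $h_n=n(1-\alpha)+o(\sqrt n)$. Then $\sum_jj^2\beta_j=\kappa$ and, for all integers $0\le i<j$,*
$$P\big(h_n^-=h_n-i,\ \ h_n^+=h_n^-+j\big)\longrightarrow\frac{j\beta_j}{\kappa}.\tag{12}$$
*These limits form a probability distribution. In particular,*
$$P(h_n\text{ is reachable})\longrightarrow R=\frac{\sum_jj\beta_j}{\sum_jj^2\beta_j}.$$
*The limit satisfies $0<R<1$. More precisely, $R\le\nu/\kappa$ and*
$$\frac1\kappa\int\chi\,d\mu_+\ \le\ R\ \le\ 1-\frac2\kappa\iint\langle v(\xi),v(\xi')\rangle_+\,\chi(\xi)\chi(\xi')\,\mu_+(d\xi)\,\mu_+(d\xi').\tag{13}$$

PROOF. Suppose that two labelings contribute to $\mathcal K_n(g^j)$. They have the same size, and by (8) each has energy no larger than the other for some penalty. They therefore have the same $W$, and coincide. A gap has length at most $T_n/n$, so $\mathcal K_n(g^j)\le1$ almost surely.

By Lemma 3.3, the whole gap of $\hat\ell$ lies in the range of integration and has typical counts, outside an event whose limiting probability vanishes as $\mathcal Z$ grows. Outside that event, (8) gives
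$$\mathcal K_n(g^j)=1\{h_n^-=h_n,\ h_n^+=h_n+j\}.$$
Now (9) and Lemma 3.2(a) prove (12) for $i=0$. Replacing $h_n$ by $h_n-i$ proves it in general.

We next show that $h_n^+-h_n^-$ is tight. If it exceeds $2j$, then $g_n^{S,j}=1$ throughout the gap of $\hat\ell$. Hence $\mathcal K_n(g^{S,j})\ge1$, outside the same exceptional event. Markov's inequality and (9) give
$$\limsup_nP(h_n^+-h_n^->2j)\le C\,E[g^{S,j}/T].$$
The concave function $H$ is finite and tends to $-\infty$ in both directions, because $\Pi$ has points of both charges. Also $E[1/T]<\infty$. So the right side becomes arbitrarily small if we take first $S$ and then $j$ large.

The limits in (12) therefore add up to one, that is, $\sum j^2\beta_j=\kappa$. Summing the terms with $i=0$ gives the formula for $R$.

The bound $R\le\nu/\kappa$ follows from Lemma 3.2(a), (b) and (10). For (13), apply Lemma 3.2(c) and (10) to the series (7). Single points give $\beta_1\ge\int\chi\,d\mu_+>0$. For a pair with moves $\xi,\xi'$, the conditions $A\in\mathcal G$ and $e(A)=0$ confine $t_1$ to an interval of length $2\langle v(\xi),v(\xi')\rangle_+$. So $\beta_2$ is at least the double integral in (13). Since
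$$1-R=\sum_jj(j-1)\beta_j/\kappa\ge2\beta_2/\kappa,$$
the upper bound follows. The double integral is positive, because $v\ne0$ on $\{q=1\}$ and nearby nonzero vectors have a positive inner product. □

REMARK 4.1. The minimality required in (C1) cannot be dropped. Suppose that the sample trimmed $k$-mean converges to $M_0$ and its gap shrinks to $\gamma_0$, but $M_0$ does not minimize $F(\cdot,\gamma_0)$. Any penalty that reaches $h_n$ lies in that gap and makes the sample means a minimizer of $F_n$. Uniform convergence of $F_n$ then shows that $P(h_n\text{ is reachable})\to0$.

REMARK 4.2. The theorem concerns exact minimizers of (1), with squared distances. It says nothing about the local minima at which an annealing run may stop. For $p\ge2$ we have the series (7) and the bounds above, but no closed form for $R$.

## 5. Examples and applications.

*The real line.* Let $p=1$, with $k$ arbitrary. The boundaries between groups are finitely many points $x_a$. At each one, the *rightward* move transfers an observation from the group on the right of $x_a$ to the group on its left. Write $\mu_a$, $v_a$ and $q_a$ for the mass, vector and charge of this move.

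Each center lies inside its own cluster, so $v_a$ has nonnegative coordinates. The charge $q_a$ is $1$ at a right end of the optimal zone, $-1$ at a left end, and $0$ between two adjoining clusters. The reversed, leftward move has vector $-v_a$ and charge $-q_a$.

Consider a branching process whose types are the boundary points. An individual of type $a$ has, independently for each $a'$, a Poisson number of children of type $a'$ with mean $2\langle v_a,v_{a'}\rangle\mu_{a'}$. The mean matrix has the same nonzero eigenvalues as $2\sum_a\mu_av_av_a^\top=J$. Thus the nondegeneracy in (C3) says exactly that this process is subcritical.

Start from one ancestor, of type $a$ with probability $q_a^2\mu_a/\nu$. Let $Q$ be the total charge of the whole family, and let $N\ge1$ be the number of its members with nonzero charge.

THEOREM 5.1. *If $p=1$ and (C1)–(C3) hold, then*
$$\beta_j=\nu\,E\frac{1\{|Q|=j\}}N,\qquad R=\frac\nu\kappa\,E\frac{|Q|}N .$$

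PROOF. Split a finite configuration into its rightward and leftward parts. Their vectors have a nonpositive inner product, so
$$e(A)\ge e(A_{\rm right})+e(A_{\rm left}).\tag{14}$$
If $A\in\mathcal G$ and $e(A)=0$, both parts must have $e=0$. When both are nonempty, this is a null set in (7). By symmetry, we may therefore integrate over rightward sets with $|q(A)|=j$.

For such a set, Lemma 3.2(c) is an equality. To see this, take the function $a$ from its proof, which here vanishes on leftward moves. Suppose that $\Pi\cup A\in\mathcal G$. For rightward $B'\subset\Pi$,
$$e(B')-\sum_{B'}a=e(A\cup B')\ge0 .$$
Leftward subsets of $\Pi$ also have $e\ge0$. By (14), $\Pi-a\in\mathcal G$, which is the converse implication needed.

It remains to find the volume of the margins for which $A\in\mathcal G$ and $e(A)=0$. Let the types be $a_1,\dots,a_m$, and put $y_i=t_i-\|v_{a_i}\|^2$ and $K_{ii'}=2\langle v_{a_i},v_{a_{i'}}\rangle\ge0$. The conditions read
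$$\sum_{i\in B}y_i\ge\sum_{\{i,i'\}\subset B}K_{ii'}\quad\text{for all }B\subset\{1,\dots,m\},$$
with equality for the full set.

This polytope is the Minkowski sum of the segments $K_{ii'}[\mathbf e_i,\mathbf e_{i'}]$, where the $\mathbf e_i$ are the coordinate vectors [Postnikov (2009), Proposition 6.3]. The volume of a sum of segments in $\mathbb R^{m-1}$ is the sum of the absolute determinants of all choices of $m-1$ of them [Shephard (1974)]. In the coordinates $y_1,\dots,y_{m-1}$, the vectors $\mathbf e_i-\mathbf e_{i'}$ have determinant $\pm1$ when their pairs form a spanning tree, and 0 otherwise. The volume is thus
$$\mathcal T(a_1,\dots,a_m)=\sum_{\text{trees on }\{1,\dots,m\}}\ \prod_{\text{edges }ii'}K_{ii'} .$$
Writing $\chi_a$ for the value of $\chi$ at type $a$ and using (10), we obtain
$$\beta_j=\sum_{m\ge1}\frac1{m!}\sum_{|q_{a_1}+\dots+q_{a_m}|=j}\mathcal T(a_1,\dots,a_m)\prod_{i=1}^m\mu_{a_i}\chi_{a_i}.\tag{15}$$

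Now $\chi_a$ is the probability that an individual of type $a$ has no children. Number the ancestor 1 and the other members of the family in random order. Multiplying the Poisson probabilities along each tree shows that the family has $m$ members, of types $a_1,\dots,a_m$, with probability
$$\frac{q_{a_1}^2}{\nu\,(m-1)!}\,\mathcal T(a_1,\dots,a_m)\prod_{i=1}^m\mu_{a_i}\chi_{a_i}.$$
In the expectation of a symmetric function of the types, the factor $q_{a_1}^2/(m-1)!$ may be replaced by $N/m!$. Comparison with (15) gives the formula for $\beta_j$, and Theorem 4.1 gives the one for $R$. □

*The trimmed mean on the line.* Let $k=p=1$, assume (C1)–(C3), and let $f_\pm$ be the values of $f$ at the two ends of the optimal interval. Put
$$\rho=J=\frac{r_0(f_++f_-)}{1-\alpha},\qquad\Delta=\frac{f_+-f_-}{f_++f_-}.$$
Every individual has a Poisson$(\rho)$ number of children, so $N$ has the Borel distribution. The charges are i.i.d. signs with mean $\Delta$, independent of $N$. Also $\kappa/\nu=1+\rho\Delta^2/(1-\rho)$. If $S_m$ is a sum of $m$ such signs, then
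$$R=\frac{1-\rho}{1-\rho+\rho\Delta^2}\sum_{m\ge1}\frac{e^{-\rho m}(\rho m)^{m-1}}{m!}\,\frac{E|S_m|}{m}.\tag{16}$$
If $f_-=0$, this reduces to $R=1-\rho$, in agreement with the limiting proportion of sticky-particle clusters in Giraud (2001) and Vysotsky (2008).

If $f_+=f_-$, the first factor in (16) is 1, and $E|S_m|/m=\binom{2d}{d}4^{-d}$ with $d=\lfloor m/2\rfloor$. This is nonincreasing in $m$, while $N$ increases stochastically with $\rho$. So $R$ decreases from 1 to about 0.56 as $\rho$ goes from 0 to 1. For normal data, which satisfy the conditions by the next example, summing the series gives:

| $\alpha$ | 0.05 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|
| $\rho$ | 0.241 | 0.377 | 0.631 | 0.857 |
| $R$ | 0.89 | 0.83 | 0.73 | 0.63 |

*Spherical distributions.* Let $k=1$, let $p$ be arbitrary, and let $f$ be a continuous, strictly decreasing function of $\|x\|$. We have
$$\gamma-F(m,\gamma)=\int_0^\gamma P(\|X-m\|^2\le t)\,dt,$$
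and each integrand is maximal only at $m=0$. So (C1) and (C2) hold for every $\alpha$.

Let $f_*$ be the density of $\|X\|$. Then $b=0$, $\kappa=\nu>0$, and $J=\rho\,\mathrm{Id}$ with $\rho=r_0f_*(r_0)/\{p(1-\alpha)\}$. This $\rho$ is the ratio of the value of $f$ on the boundary sphere to its average over the ball. Hence $\rho<1$, and (C3) holds.

With $U$ uniform on the unit sphere, (13) becomes
$$e^{-\zeta}\le R\le1-\tfrac12\zeta e^{-2\zeta},\qquad\zeta=\frac{r_0f_*(r_0)}{1-\alpha}\,E|U_1|.\tag{17}$$
For the standard normal law, $\zeta\to2\phi(z_\alpha)/\{\sqrt\pi(1-\alpha)\}$ as $p\to\infty$, where $\phi$ and $z_\alpha$ are the univariate normal density and quantile. For each $\alpha$, the limit $R$ is therefore bounded away from 0 and 1 uniformly in the dimension.

The same bounds hold for $k$ centers and an equal mixture of $k$ sufficiently distant translates of a continuous, compactly supported spherical density that decreases strictly on its support. Here $\zeta$ is computed from one component. Indeed,
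$$\gamma_0-F(M,\gamma_0)\le\sum_jE(\gamma_0-\|X-m_j\|^2)_+ ,$$
and each term is maximal exactly at the centers of the components. The left side attains the resulting bound only when each component receives one center, which gives (C1). The quantities $\rho$, $\chi$ and $\zeta$ are those of a single component.

*Consequence for the algorithm.* Under (C1)–(C3), a search over $\gamma$ that minimizes (1) exactly and stops only at size $h_n$ fails to stop with limiting probability at least $1-R>0$. It should instead accept $h_n^-$ or $h_n^+$. By Theorem 4.1 these differ from $h_n$ by $O_P(1)$. The resulting estimator still satisfies $\lambda_n(\theta)=(0,1-\alpha)+o_P(n^{-1/2})$, which is the accuracy used in the central limit theorem of G-G-M (1999).
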